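# Prices of Anarchy, Information, and Cooperation in Nonlinear Differential Games with a Shared Noisy Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Başar and Zhu defined prices of anarchy, information, and cooperation for differential games, and evaluated the first two for scalar linear-quadratic games. We treat finite-horizon games with nonlinear dynamics in any dimension and arbitrary bounded, heterogeneous, path-dependent state costs. We assume that effort costs are quadratic, and that the controls and a Brownian noise enter through one shared input. Let $V(\gamma)$ be the entropic value of the mean state cost, and let $\theta$ measure the players' disagreement in units of the noise. Take a large even number of players, none dominant, and small noise. As any given mean cost is divided among them with disagreement at most $\theta\neq2$, the closed-loop equilibrium costs asymptotically fill the interval $[V(2),V(2-\theta)]$. For driftless systems with a capped, smooth convex cost, the price of information in the subsequent long-horizon limit ranges from $\sqrt{2-\theta}/2$ to $\sqrt2/2$ when $\theta<2$. For two equal groups of players we find the exact price of anarchy, up to an additive cost, and show that above an explicit threshold partial altruism makes the worst-case cost infinite.

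## 1. Introduction

Players who steer a common system tend to leave the work to one another. Observing the state can make this worse, because each player knows that the others will make up part of any shortfall. Başar and Ho [3] showed that information can harm players in a nonzero-sum game, and Fershtman and Nitzan [11] showed that feedback aggravates free riding in a linear-quadratic (LQ) public-good game.

To measure such effects, Başar and Zhu [2] defined the *price of anarchy* (PoA), *price of information* (PoI), and *price of cooperation* (PoC) of a general differential game. For driftless scalar LQ games with many players, they found that the ratio of open-loop to feedback cost is asymptotically at least $\sqrt2/2$, with equality for identical players. They left open non-scalar games and the price of cooperation.

Later work has estimated the inefficiency of mean field games [5, 6] and compared open-loop and feedback equilibria of LQ games [8]. The sharp ratio $N^2/(2N-1)$ was recently obtained for the constant equilibrium of a pollution game with linear damage [17]. Closed-loop limit theorems for mean field games [16] concern players with separate states. For nonlinear games with a common state, equilibria solve systems of quadratic backward stochastic differential equations (BSDEs), whose theory has concentrated on solvability [4, 13, 20]. Certain specially coupled costs make these systems linearizable [19]. We know of no sharp efficiency bound for closed-loop equilibria with general nonlinear, heterogeneous costs.

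In this paper we obtain such bounds for finite-horizon games with bounded state costs, quadratic effort costs, and a shared input disturbed by noise of intensity $\sigma$. If $\Phi$ is the players' mean state cost, put
$$V(\gamma)=-\frac{\sigma^2}{\gamma}\log \mathbb E\,e^{-\gamma\Phi/\sigma^2},\qquad V(0)=\mathbb E\,\Phi, \tag{1}$$
with expectations taken for the uncontrolled system. The social optimum is $V(N)$, and doing nothing costs $V(0)$. We introduce a *conflict index* $\theta$ and prove the following.

1. **Equilibrium costs.** For a large even population with no dominant player, small noise, and $\theta\ne2$, the worst closed-loop cost is $V(2-\theta)+o(1)$. The bound is sharp for *every* dynamics and *every* mean cost, the worst case being taken over path-dependent divisions of that cost among the players. For $\theta>2$, equilibrium can be worse than doing nothing.
2. **Anarchy.** For two equal groups with nonnegative costs, the PoA, up to an additive cost, is exactly
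$$\frac{N^2(N+\theta)}{N(2N-1)-\theta(N-1)^2}$$
when the denominator is positive, and is infinite otherwise.
3. **Information.** For driftless systems in any dimension with a capped, smooth convex cost, let the population grow and the noise vanish, and then let the horizon grow. The extreme values of the PoI tend to $\sqrt{(2-\theta)_+}/2$ and $\sqrt2/2$. Thus the constant of [2] is universal in this class when conflict is negligible.
4. **Cooperation.** For two equal groups, fixed noise, and bounded stakes, selfish equilibria cost $V(2)+o(1)$ as $N\to\infty$. Under partial altruism the worst-case cost tends instead to the best outcome, the worst outcome, or infinity, according to two explicit thresholds.

The proofs use several known ideas: the logarithmic transformation [12], Lyapunov functions for quadratic BSDEs [20], cosine test functions as in the study of martingales on a hemisphere [15], and the construction of equilibria by running continuation values forward [18]. Budget-balanced payments were used in [9] to restore efficiency, whereas we use them to locate the worst case. Our critical stakes have the $N^{-1/2}$ scale familiar from bounds on pivotal players [1]. Altruism is known to raise the robust PoA of some static games [7]. What is new here is a sharp Lyapunov inequality for the equilibrium system, together with a construction that asymptotically attains it.

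Section 2 formulates the problem. Sections 3 and 4 treat closed-loop and open-loop games. Sections 5 and 6 concern the PoI and the PoC. Section 7 gives applications, and Section 8 concludes.

## 2. General Problem Formulation

Fix $N\ge2$, $T<\infty$, and $\sigma>0$. Let $y$ be the canonical process on $\Omega=C_0([0,T];\mathbb R^d)$, the continuous paths starting at $0$. Let $\mathbb P$ make $W=y/\sigma$ a Brownian motion, with augmented filtration $(\mathcal F_t)$. The state obeys
$$dx=f(t,x)\,dt+g(t,x)\,dy,\qquad x(0)=x_0\in\mathbb R^n,$$
with Lipschitz $f,g$. Any bounded cost of the state path is therefore a bounded functional of $y$. We let Player $i$'s state cost $\Phi_i$ be an arbitrary bounded $\mathcal F_T$-measurable variable.

A progressive process $q$ belongs to *bmo* if $\mathbb E[\int_\tau^T|q|^2dt\mid\mathcal F_\tau]$ is bounded uniformly over stopping times $\tau$. For controls $u_i\in$ bmo, let $v=\sum_iu_i$. Define $\mathbb P^u$ by Girsanov's formula, so that
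$$dy=v\,dt+\sigma\,dW^u$$
with $W^u$ a $\mathbb P^u$-Brownian motion. We use three standard facts [14]: $\mathbb P^u$ is a probability equivalent to $\mathbb P$; the class bmo is the same under both measures; and for $q\in$ bmo the conditional second moments of $\int_\tau^T|q|^2dt$ are uniformly bounded.

The costs and their means are
$$J_i(u)=\mathbb E^u\Big[\Phi_i+\frac N2\int_0^T|u_i|^2dt\Big],\qquad J=\frac1N\sum_iJ_i,\qquad \Phi=\frac1N\sum_i\Phi_i .$$
The factor $N/2$ is a normalization. Unequal scalar gains $b_i$ and effort weights $r_i$ reduce to this form by rescaling. The mean $J$ then corresponds to the weights $\bar\mu_i\propto b_i^2/r_i$ of [2].

**Definition 1 [Equilibria].** A *closed-loop* (CL) strategy is any process in bmo. This includes bounded state feedback, with or without memory. An *open-loop* (OL) strategy is a deterministic element of $H=L^2([0,T];\mathbb R^d)$. For an altruism level $\beta\in[0,1)$, an equilibrium is a Nash equilibrium for the objectives
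$$\tilde J_i=J_i+\beta\sum_{j\ne i}J_j .$$

Following [2], the PoA compares the worst equilibrium value of $J$ with $J^\circ=\inf J$. The PoI, denoted $\chi$, is the ratio of the worst OL cost to the worst CL cost. The PoC compares worst costs for $\beta>0$ and $\beta=0$. Our bounds apply to every equilibrium that exists. We do not assert that every game has a CL equilibrium.

**Definition 2 [Conflict index].** With osc denoting essential supremum minus essential infimum, let
$$\delta_{ij}=\frac{\operatorname{osc}(\Phi_i-\Phi_j)}{N\sigma^2},\qquad \delta=\max_{i,j}\delta_{ij},\qquad \theta=\frac1{\pi^2N}\sum_{i<j}\delta_{ij}^2 .$$
A *two-camp game* has $N$ even, with $\Phi_i=\Phi+\Pi$ for half of the players and $\Phi_i=\Phi-\Pi$ for the others. For such a game $\theta=N\delta^2/(4\pi^2)$.

We write $\mathcal G_N(\Phi,\theta)$ for the games with mean state cost $\Phi$, conflict index at most $\theta$, and $\delta\le N^{-1/4}$. The last condition excludes dominant players. For large $N$ it holds for all two-camp games of index at most $\theta$.

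The following constants are used throughout:
$$\varepsilon=1-\beta,\quad m=\varepsilon+\beta N,\quad A=2-\frac mN,\quad a=1-\frac\varepsilon N,\quad b=\beta-\frac\varepsilon N .$$
For $\Theta\ge0$ with $b\Theta<1$, define the decreasing function
$$\Gamma(\Theta)=A-\frac{\varepsilon^2\Theta}{1-b\Theta}. \tag{2}$$
For selfish players, $m=\varepsilon=1$ and $\Gamma(\theta)=2-\frac1N-\frac{N\theta}{N+\theta}$.

We have $A-a=\varepsilon$ and $A-2a=-b$. Hence, for $\Theta>0$ with $b\Theta<1$ and vectors with $p=Z+w$, completing the square gives
$$A|Z|^2+2a\,Z\cdot w+\frac{|w|^2}{\Theta}=\Gamma(\Theta)|p|^2+B|w-kp|^2,\qquad B=\frac1\Theta-b>0,\quad k=\frac\varepsilon B. \tag{3}$$

## 3. Closed-Loop Differential Games

### 3.1 Game Model

Put $\xi_i=\Phi_i/(N\sigma^2)$ and $\xi=\sum_i\xi_i=\Phi/\sigma^2$. The next characterization is of a standard type. We prove it because both directions are needed.

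**Lemma 1 [CL equilibria].** *A profile $u$ is a CL equilibrium if and only if $u_i=-\sigma Z_i$, where the $Y_i$ are bounded, the $Z_i$ are in bmo, and, with $Z=\sum_jZ_j$,*
$$dY_i=\Big(Z_i\cdot Z-\frac\varepsilon2|Z_i|^2-\frac\beta2\sum_j|Z_j|^2\Big)dt+Z_i\cdot dW,\qquad Y_i(T)=\varepsilon\xi_i+\beta\xi. \tag{4}$$
*In that case $\tilde J_i=N\sigma^2Y_i(0)$.*

*Proof.* For any profile, set $c_i=(\varepsilon|u_i|^2+\beta\sum_j|u_j|^2)/(2\sigma^2)$ and
$$Y_i(t)=\mathbb E^u\Big[\varepsilon\xi_i+\beta\xi+\int_t^Tc_i\,ds\Bigm|\mathcal F_t\Big].$$
This process is bounded. Martingale representation and the facts quoted above give
$$dY_i=-c_i\,dt+Z_i\cdot dW^u,\qquad Z_i\in\text{bmo}. \tag{5}$$
Let $u'$ be the profile in which Player $i$ uses $u_i+\sigma h$, with $h\in$ bmo. Taking the $\mathbb P^{u'}$-expectation of (5) yields
$$\frac{\tilde J_i(u')-\tilde J_i(u)}{N\sigma^2}=\mathbb E^{u'}\int_0^T\Big(h\cdot(Z_i+u_i/\sigma)+\tfrac12|h|^2\Big)dt .$$
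The choice $h=-(Z_i+u_i/\sigma)$ shows that $u_i$ is a best response only if $u_i=-\sigma Z_i$. The same formula shows that this condition is sufficient. When it holds for all $i$, we have $dW^u=dW+Z\,dt$, and (5) is the same equation as (4). ∎

Let $Y=\sum_iY_i$ and $D_{ij}=Y_i-Y_j$. Let $\zeta_i=Z_i-Z/N$, $\zeta_{ij}=\zeta_i-\zeta_j$, and $S=\sum_i|\zeta_i|^2$. Then (4) is equivalent to
$$dY=\tfrac12\big(A|Z|^2-mS\big)dt+Z\cdot dW,\qquad Y(T)=m\xi, \tag{6}$$
$$dD_{ij}=\zeta_{ij}\cdot\Big(aZ-\frac\varepsilon2(\zeta_i+\zeta_j)\Big)dt+\zeta_{ij}\cdot dW,\qquad D_{ij}(T)=\varepsilon(\xi_i-\xi_j). \tag{7}$$
The mean cost is $J=\sigma^2Y(0)/m$. The term $S$ measures the effort that players spend against one another.

### 3.2 Team Model

Define $U_\gamma(t)=-\gamma^{-1}\log\mathbb E[e^{-\gamma m\xi}\mid\mathcal F_t]$, with $U_0(t)=\mathbb E[m\xi\mid\mathcal F_t]$. Then $\sigma^2U_\gamma(0)/m=V(m\gamma)$. Representing the bounded martingale $e^{-\gamma U_\gamma}$, or $U_0$, gives
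$$dU_\gamma=\frac\gamma2|p_\gamma|^2dt+p_\gamma\cdot dW,\qquad p_\gamma\in\text{bmo}. \tag{8}$$

**Lemma 2 [Centralized optimization].**

1. *Let $dX=\mu\,dt+q\cdot dW$ with $X$ bounded, and let $C$ be a constant. If $\mu\ge\gamma|q|^2/2$ and $X(T)\le m\xi+C$, then $X\le U_\gamma+C$. The same holds with all three inequalities reversed.*
2. *$U_\gamma(t)$ is nonincreasing in $\gamma$, with Lipschitz constant at most $(\operatorname{osc}m\xi)^2$. If $\Phi\ge0$, then $\gamma V(\gamma)$ is nondecreasing for $\gamma>0$.*
3. *For $\gamma>0$, $V(\gamma)=\min_u\mathbb E^u[\Phi+\frac1{2\gamma}\int_0^T|v|^2dt]$. In particular, $J^\circ=V(N)$.*

*Proof.* For the first part, the increasing function $(1-e^{-\gamma X})/\gamma$ of $X$, read as $X$ when $\gamma=0$, is a bounded submartingale. In the reversed case it is a supermartingale.

For the second, $U_\gamma(t)$ is the average over $s\in[0,1]$ of the conditional mean of $m\xi$ tilted by $e^{-s\gamma m\xi}$. The derivative of a tilted mean with respect to the tilt is minus a variance. The claim about $\gamma V(\gamma)$ is immediate from (1).

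For the third, take $m=1$. By (8),
$$U_\gamma(0)=\mathbb E^u\Big[\xi-\int_0^T\Big(\frac\gamma2|p_\gamma|^2+\frac{p_\gamma\cdot v}\sigma\Big)dt\Big]\le \mathbb E^u\Big[\xi+\int_0^T\frac{|v|^2}{2\gamma\sigma^2}dt\Big],$$
with equality for $v=-\gamma\sigma p_\gamma$. Finally, $\sum_i|u_i|^2\ge|v|^2/N$, with equality when effort is shared equally. ∎

### 3.3 The Range of Equilibrium Costs

The next two theorems are the main results. Neither involves a limit.

**Theorem 1 [Universal bounds].** *Every CL equilibrium satisfies $J\ge V(mA)$.*

*Further, let $\lambda\in(0,1)$. Put $\kappa=0$ for a two-camp game and $\kappa=\delta/(2\pi\lambda)$ otherwise. Suppose that $\kappa<1$ and that*
$$\Theta'=\frac{m\varepsilon^2\theta}{\lambda^2(1-\kappa)^2}$$
*satisfies $b\Theta'<1$. Then every CL equilibrium satisfies*
$$U_A\le Y\le U_{\Gamma(\Theta')}+\Theta'\log\sec\frac{\pi\lambda}2 . \tag{9}$$
*In particular,*
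$$J\le V\big(m\Gamma(\Theta')\big)+\frac{\sigma^2\Theta'}{m}\log\sec\frac{\pi\lambda}2 . \tag{10}$$

*Proof.* The lower bound follows from (6), $S\ge0$, and Lemma 2.

By (7), $D_{ij}$ is a bounded martingale under an equivalent measure with bmo drift. It therefore stays in an interval of length $\varepsilon\delta_{ij}$, whose midpoint we call $c_{ij}$. If $\delta_{ij}=0$, then $\zeta_{ij}=0$. In particular, $\theta=0$ gives $S=0$ and $Y=U_A$.

Assume now that $\theta>0$. Unmarked sums below run over pairs $i<j$ with $\delta_{ij}>0$. Put
$$l_{ij}=\frac{\varepsilon\delta_{ij}}{\pi\lambda},\qquad \varphi_{ij}=\frac{D_{ij}-c_{ij}}{l_{ij}},\qquad K=\frac m{1-\kappa},\qquad \Psi=-\frac KN\sum l_{ij}^2\log\cos\varphi_{ij}.$$
Since $|\varphi_{ij}|\le\pi\lambda/2$ and $N^{-1}\sum l_{ij}^2=\varepsilon^2\theta/\lambda^2$,
$$0\le\Psi\le\Theta'\log\sec(\pi\lambda/2). \tag{11}$$
Let $q_{ij}=\zeta_{ij}\tan\varphi_{ij}$. By Itô's formula, $\Psi$ has diffusion coefficient $w=\frac KN\sum l_{ij}q_{ij}$ and drift
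$$\mu_\Psi=a\,w\cdot Z+\frac K{2N}\sum\Big(|\zeta_{ij}|^2+|q_{ij}|^2-\varepsilon l_{ij}\,q_{ij}\cdot(\zeta_i+\zeta_j)\Big).$$

We claim that each pair in the sum satisfies
$$\varepsilon l_{ij}\,q_{ij}\cdot(\zeta_i+\zeta_j)\le\kappa\big(|q_{ij}|^2+|\zeta_i+\zeta_j|^2\big).$$
In a two-camp game, the $\zeta_i$ agree within each camp and sum to zero. Thus $\zeta_i+\zeta_j=0$ for players in opposite camps, and the claim holds. In any other game it follows from $\varepsilon l_{ij}\le2\kappa$.

Because $\sum_i\zeta_i=0$, we have $\sum|\zeta_{ij}|^2=NS$ and $\sum|\zeta_i+\zeta_j|^2\le(N-2)S$. Hence
$$\mu_\Psi\ge a\,w\cdot Z+\frac m2S+\frac m{2N}\sum|q_{ij}|^2 .$$
By Cauchy–Schwarz,
$$|w|^2\le K^2\,\frac{\varepsilon^2\theta}{\lambda^2}\cdot\frac1N\sum|q_{ij}|^2=\Theta'\,\frac mN\sum|q_{ij}|^2 .$$
On adding (6), the terms in $S$ cancel. The bounded process $Y+\Psi$ has diffusion coefficient $Z+w$, and by (3) its drift is at least
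$$\frac12\Big(A|Z|^2+2a\,Z\cdot w+\frac{|w|^2}{\Theta'}\Big)\ge\frac{\Gamma(\Theta')}2|Z+w|^2 .$$
Lemma 2 and (11) give (9), and (10) is its value at $t=0$. ∎

**Theorem 2 [Attainment for every system].** *Let $N$ be even, let $\Phi$ be any bounded cost, and let $\theta>0$. Put $\Theta=m\varepsilon^2\theta$, assume $b\Theta\neq1$, and set*
$$J^+=\begin{cases}V(m\Gamma(\Theta)),& b\Theta<1,\\ +\infty,& b\Theta>1.\end{cases}$$
*For every $c\in[V(mA),J^+)$ there is a transfer $\Pi$ with*
$$|\Pi|\le\frac\pi2\,\sigma^2\sqrt{N\theta}$$
*such that the two-camp game $\Phi\pm\Pi$ has a CL equilibrium in which every player's cost is $c$. This game has conflict index at most $\theta$. The game with $\Pi=0$ always has an equilibrium of cost $V(mA)$.*

*Proof.* The last assertion follows by taking $Y_i=U_A/N$.

*Step 1: reduction.* Put $Y_0=mc/\sigma^2\ge U_A(0)$. It suffices to find a bounded $Y$, a process $\varphi$ with $|\varphi|<\pi/2$, and $Z,\eta\in$ bmo such that
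$$dY=\tfrac12\big(A|Z|^2-\Theta|\eta|^2\big)dt+Z\cdot dW,\qquad d\varphi=a\,\eta\cdot Z\,dt+\eta\cdot dW, \tag{12}$$
with $Y(0)=Y_0$, $\varphi(0)=0$, and $Y(T)=m\xi$. Indeed, let $r=\sqrt{\theta/N}$ and set, according to the camp,
$$Y_i=\frac YN\pm\varepsilon r\varphi,\qquad Z_i=\frac ZN\pm\varepsilon r\eta,\qquad \Pi=N\sigma^2r\,\varphi(T).$$
Then $mS=\Theta|\eta|^2$, and (6) and (7) hold. Lemma 1 gives an equilibrium with $J=c$. Since $\varphi(0)=0$ and $\tilde J_i-\tilde J_j=\varepsilon(J_i-J_j)$, all players have the same cost.

We run (12) forward until the first time $\tau$ at which $Y=U_A$. After $\tau$ we take $\eta=0$ and $(Y,Z)=(U_A,p_A)$. We must choose $Z,\eta\in$ bmo so that $\tau\le T$ and $Y$ is bounded before $\tau$.

For a number $\Theta_1\in(0,\Theta)$ chosen below, let
$$X=Y-\Theta_1\log\cos\varphi\ \ge Y,\qquad w=\Theta_1\eta\tan\varphi .$$
Itô's formula gives
$$dX=\frac12\Big(A|Z|^2+2a\,Z\cdot w+\frac{|w|^2}{\Theta_1}-(\Theta-\Theta_1)|\eta|^2\Big)dt+(Z+w)\cdot dW. \tag{13}$$

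*Step 2: the case $b\Theta<1$.* By continuity, choose $\Theta_1$ so that $\gamma=\Gamma(\Theta_1)$ satisfies $Y_0\le U_\gamma(0)$. Let $p=p_\gamma$, and let $B,k$ be the constants in (3) for $\Theta_1$.

The square in (3) vanishes when $w=kp$, but this choice makes $\eta$ singular at $\varphi=0$. We avoid the singularity by a switching rule. Choose $\varphi_0\in(0,\pi/2)$ with
$$(\Theta-\Theta_1)\cot^2\varphi_0\ge4B\Theta_1^2 .$$
Keep a sign $s$, initially $+1$, and reverse it whenever $s\varphi$ reaches $-\varphi_0$. Set
$$R_s(\varphi)=\frac{sk}{\Theta_1}\cot\big(\max\{s\varphi,\varphi_0\}\big),\qquad \eta=R_s(\varphi)\,p,\qquad Z=p-w .$$
Between switches, the equation for $\varphi$ is
$$d\varphi=R_s(\varphi)\Big(p\cdot dW+a\big(1-\Theta_1R_s(\varphi)\tan\varphi\big)|p|^2dt\Big).$$
It is driven by the continuous semimartingales $\int p\cdot dW$ and $\int|p|^2dt$. Its coefficients are bounded and Lipschitz on $-\varphi_0\le s\varphi\le\pi/2$, and vanish at $s\varphi=\pi/2$. It therefore has a unique strong solution. The distance $\pi/2-s\varphi$ is a positive multiple of a stochastic exponential, so it stays positive. Switches cannot accumulate, because $\varphi$ moves by at least $\varphi_0$ between them and $\int_0^T|p|^2dt<\infty$. Also $|Z|+|\eta|\le C|p|$, so $Z,\eta\in$ bmo.

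If $s\varphi\ge\varphi_0$, then $w=kp$. Otherwise $|\varphi|\le\varphi_0$, so $|w|\le k|p|$ and $|\eta|=(k/\Theta_1)|p|\cot\varphi_0$. In both cases
$$B|w-kp|^2\le(\Theta-\Theta_1)|\eta|^2 .$$
By (3), (8), and (13), $X-U_\gamma$ has no martingale part and is nonincreasing. Thus $Y\le X\le U_\gamma$. Since $U_\gamma(T)=U_A(T)$, continuity gives $\tau\le T$. Before $\tau$ we have $U_A\le Y\le U_\gamma$, so $Y$ is bounded.

*Step 3: the case $b\Theta>1$.* Take $\Theta_1=1/b$ and $Z=-w$. Let $L=Y_0-\operatorname{ess\,inf}m\xi$, and let $\eta$ be a constant vector with $(\Theta-\Theta_1)|\eta|^2T>2L$. The equation for $\varphi$ is locally Lipschitz on $(-\pi/2,\pi/2)$. Since $A-2a+1/\Theta_1=0$, equation (13) gives
$$Y(t)=Y_0-\tfrac12(\Theta-\Theta_1)|\eta|^2t+\Theta_1\log\cos\varphi(t).$$
Before $\tau$ we have $Y\ge U_A\ge Y_0-L$. Hence $\tau<T$, and $\cos\varphi\ge e^{-L/\Theta_1}$ on $[0,\tau]$. So $Y$, $Z$, and $\eta$ are bounded on that interval. ∎

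**Corollary 1 [The $2-\theta$ law].** *Let $\beta=0$ and fix $\theta\ge0$, $\theta\ne2$. Let $N\to\infty$ through even values and $\sigma\to0$, at any relative rate. The Hausdorff distance between the set of CL equilibrium costs of games in $\mathcal G_N(\Phi,\theta)$ and the interval*
$$[\,V(2),\ V(2-\theta)\,]$$
*tends to zero. The convergence is uniform over dynamics, dimensions, horizons, and costs $\Phi$ with a given bound on $\operatorname{osc}\Phi$.*

*Proof.* Lemma 2, applied to translates of $\Phi$ and $-\Phi$, gives
$$|V(\gamma)-V(\gamma')|\le(1-\gamma/\gamma')\operatorname{osc}\Phi\qquad\text{whenever }0<\gamma/\gamma'\le1. \tag{14}$$
We have $A\to2$ and $\Gamma(\theta)\to2-\theta$, so Theorem 2 fills the interval asymptotically. For the converse, fix $\lambda$ in Theorem 1. Then $\kappa\to0$, the additive term in (10) vanishes, and $\liminf\Gamma(\Theta')\ge2-\theta/\lambda^2$. Now let $\lambda\uparrow1$ and use (14). ∎

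### 3.4 Price of Anarchy (PoA)

Fix $N$ and $\sigma$, and let $\beta=0$. The *asymptotic PoA* of a class of games is the infimum of those $\rho$ for which $J-\rho J^\circ$ is bounded above over all CL equilibria of the class.

**Corollary 2 [Exact PoA].** *For two-camp games with nonnegative state costs and conflict index at most $\theta$, the asymptotic PoA equals*
$$\frac N{\Gamma(\theta)}=\frac{N^2(N+\theta)}{N(2N-1)-\theta(N-1)^2}\qquad\text{if }\ \theta<\frac{N(2N-1)}{(N-1)^2},$$
*and is infinite otherwise. For all games with nonnegative state costs, index at most $\theta$, and $\delta\le\bar\delta<2\pi$, it is at most $N/\Gamma\big(\theta(1-\bar\delta/2\pi)^{-2}\big)$ whenever this denominator is positive.*

*Proof.* For $0<\gamma\le N$, Lemma 2 gives $V(\gamma)\le(N/\gamma)J^\circ$. Both upper bounds follow from (10) with $\lambda$ close to $1$.

For the lower bound, take $\Phi=C_0+M\mathbf 1_{E^c}$, where $0<\mathbb P(E)<1$. The constant $C_0=\frac\pi2\sigma^2\sqrt{N\theta}$ keeps $\Phi\pm\Pi$ nonnegative. By Theorem 2, the supremum of the equilibrium costs is at least $V(\Gamma(\theta))$. As $M\to\infty$,
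$$V(\gamma)\to C_0+\frac{\sigma^2}\gamma\log\frac1{\mathbb P(E)}\quad(\gamma>0),\qquad V(\gamma)\to\infty\quad(\gamma\le0).$$
Apply this to $\gamma=\Gamma(\theta)$ and $\gamma=N$, and then let $\mathbb P(E)\to0$. ∎

For fixed noise and uniformly bounded costs, $\theta=O(1/N)$. In that regime Theorem 1 also determines equilibrium play and individual costs. Let $\mathbb P^*$ be the law under the aggregate control $-\sigma p_2$, which is half of the optimal control for $V(2)$.

**Theorem 3 [Large populations at fixed noise].** *Let $\beta=0$ and $|\Phi_i|\le M$ for all $i$. There is $C=C(M,\sigma)$ such that, for $N\ge C$, every CL equilibrium satisfies*
$$\|\mathbb P^u-\mathbb P^*\|_{TV}\le\frac CN,\qquad \max_i|J_i-\mathbb E^*\Phi_i|\le\frac CN,\qquad |J-V(2)|\le \frac CN .$$

*Proof.* Both $\delta$ and $\theta$ are at most $C/N$. By (9) with $\lambda=1/2$ and Lemma 2, the process $\Delta=Y-U_2$ satisfies $|\Delta|\le C/N$. This gives the last estimate.

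By (5), $e^{Y_i}$ is a bounded $\mathbb P^u$-martingale with terminal value $e^{\xi_i}$. Therefore $|Y_i|\le C/N$, and the Itô isometry gives $\mathbb E^u\int|Z_i|^2dt\le C/N^2$. Hence $\mathbb E^u\int|Z|^2dt\le C$, and each player's effort costs at most $C/N$.

With $q=Z-p_2$, we have
$$d\Delta=\Big(p_2\cdot q-\tfrac12\sum_i|Z_i|^2\Big)dt+q\cdot dW^u,\qquad\Delta(T)=0 .$$
Itô's formula for $\Delta^2$ yields
$$\mathbb E^u\!\int_0^T|q|^2dt\le\frac CN\,\mathbb E^u\!\int_0^T\Big(|Z||q|+|q|^2+\sum_i|Z_i|^2\Big)dt .$$
For large $N$, Young's inequality bounds the left side by $C/N^2$. That side is twice the relative entropy of $\mathbb P^u$ with respect to $\mathbb P^*$. Pinsker's inequality gives the first estimate, and the second follows. ∎

## 4. Open-Loop Differential Games

Let $\beta=0$. For $v\in H$, put $Iv(t)=\int_0^tv\,ds$. Let $F_i(v)=\mathbb E\,\Phi_i(Iv+\sigma W)$ and $F=N^{-1}\sum_iF_i$. The next result shows that conflict has little effect on OL equilibria.

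**Theorem 4 [OL equilibria].** *Suppose that $\Phi$ is continuous and $\delta\le1/2$. Then an OL equilibrium exists, and every OL equilibrium satisfies*
$$v+\nabla F(v)=0,\qquad 0\le J-F(v)-\frac{\|v\|^2}{2N}\le\frac{\pi\theta\sigma^2}4 .$$

*Proof.* For bounded measurable $G$, the Cameron–Martin formula shows that $v\mapsto\mathbb E\,G(Iv+\sigma W)$ is smooth. Its first two derivatives in a unit direction have the forms $\sigma^{-1}\mathbb E[G\nu]$ and $\sigma^{-2}\mathbb E[G(\nu^2-1)]$, with $\nu$ standard normal. Centering $G$ bounds them by $\operatorname{osc}G/(\sigma\sqrt{2\pi})$ and $\operatorname{osc}G/\sigma^2$.

The first-order conditions are $Nu_i=-\nabla F_i(v)$. Summing gives $v=-\nabla F(v)$, and subtracting gives $\|u_i-u_j\|\le\sigma\delta_{ij}/\sqrt{2\pi}$. The cost estimate follows from
$$J=F(v)+\frac{\|v\|^2}{2N}+\frac1{2N}\sum_{i<j}\|u_i-u_j\|^2 .$$

Since $I:H\to\Omega$ is compact, $F$ is weakly sequentially continuous. So $F+\frac12\|\cdot\|^2$ has a minimizer $v$. The controls $u_i=-\nabla F_i(v)/N$ sum to $v$. Minimality gives
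$$F(v+h)-F(v)\ge\langle\nabla F(v),h\rangle-\tfrac12\|h\|^2,$$
and the Hessian of $F_i-F$ has norm at most $N\delta$. A deviation $h$ therefore changes $J_i$ by at least $\frac12(N-1-N\delta)\|h\|^2\ge0$. ∎

## 5. Price of Information (PoI)

We compare the two information structures as the noise vanishes, with $\beta=0$. We impose the following on the mean cost only.

**(H)** The functional $\Phi\ge0$ does not depend on $N$ or $\sigma$, and $\Phi(0)>0$. It is bounded and has a bounded, uniformly continuous Fréchet derivative on $\Omega$. The function $\Phi(Iv)+\frac12\|v\|^2$ has exactly one critical point $v^*$.

Let $V_0(\gamma)$ be the infimum of $\Phi(Iv)+\|v\|^2/(2\gamma)$ over $H$ when $\gamma>0$, and the supremum of the same expression when $\gamma<0$. Put $V_0(0)=\Phi(0)$. Under (H), $V_0>0$.

**Theorem 5 [Exact range of the PoI].** *Assume (H) and fix $\theta\ge0$. Let $N\to\infty$ through even values and $\sigma\to0$. Over the games in $\mathcal G_N(\Phi,\theta)$ that have a CL equilibrium,*
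$$\inf\chi\ \to\ \frac{\Phi(Iv^*)}{V_0(2-\theta)},\qquad \sup\chi\ \to\ \frac{\Phi(Iv^*)}{V_0(2)} . \tag{15}$$

*Proof.* By (H), $\nabla F$ is uniformly bounded and converges uniformly to $\nabla(\Phi\circ I)$. By Theorem 4, the aggregate controls of any sequence of OL equilibria are therefore bounded. Since $I$ is compact, each weak limit point $v$ satisfies $v+\nabla(\Phi\circ I)(v)=0$, so it equals $v^*$. Theorem 4 now shows that all OL costs tend to $\Phi(Iv^*)$, uniformly over the class.

Schilder's theorem and Varadhan's lemma [10] state that, for bounded continuous $G$,
$$-\sigma^2\log\mathbb E\,e^{-G(\sigma W)/\sigma^2}\to\inf_{v\in H}\{G(Iv)+\tfrac12\|v\|^2\}.$$
Hence $V(\gamma)\to V_0(\gamma)$ for $\gamma\ne0$, and the case $\gamma=0$ follows from bounded convergence. The limit is continuous away from $0$ by (14). It is continuous at $0$ because the optimization may be restricted to $\|v\|^2\le2|\gamma|\operatorname{osc}\Phi$. By monotonicity, the convergence is locally uniform.

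As in Corollary 1, Theorems 1 and 2 show that the supremum of the CL costs tends to $V_0(2-\theta)$, now also for $\theta=2$. Every CL cost is at least $V(2-1/N)$, with equality for identical players. These two facts give (15). ∎

## 6. Price of Cooperation (PoC)

Fix $\sigma$, a bounded $\Phi$, and $z>0$. For even $N$, let $\mathcal J_N(\beta)$ be the supremum of $J$ over CL equilibria, at altruism level $\beta$, of two-camp games $\Phi\pm\Pi$ with $|\Pi|\le z$.

**Theorem 6 [Three regimes of altruism].** *As $N\to\infty$, $\mathcal J_N(0)\to V(2)$. For fixed $\beta\in(0,1)$, put*
$$\Theta_\infty=\frac{4\beta(1-\beta)^2z^2}{\pi^2\sigma^4}.$$

1. *If $\Theta_\infty<2-\beta$, then $\mathcal J_N(\beta)\to\operatorname{ess\,inf}\Phi$.*
2. *If $2-\beta<\Theta_\infty<1/\beta$, then $\mathcal J_N(\beta)\to\operatorname{ess\,sup}\Phi$.*
3. *If $\Theta_\infty>1/\beta$, then $\mathcal J_N(\beta)=\infty$ for all large even $N$.*

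*Proof.* These games have conflict index at most $\theta=4z^2/(\pi^2N\sigma^4)$. For this $\theta$, the transfers of Theorem 2 satisfy $|\Pi|\le z$. The statement for $\beta=0$ follows from Theorem 3.

For $\beta>0$, we have $m\to\infty$, $b\to\beta$, and $\Theta=m\varepsilon^2\theta\to\Theta_\infty$. Part 3 is then the case $b\Theta>1$ of Theorem 2. In the other two cases,
$$\Gamma(\Theta)\to\frac{2-\beta-\Theta_\infty}{1-\beta\Theta_\infty}.$$
For $\lambda$ close to $1$, eventually $b\Theta/\lambda^2<1$, and $\Gamma(\Theta/\lambda^2)$ has a limit of the same sign. The additive term in (10) is $O(1/m)$. Finally, $V(\gamma)$ tends to $\operatorname{ess\,inf}\Phi$ as $\gamma\to\infty$ and to $\operatorname{ess\,sup}\Phi$ as $\gamma\to-\infty$. Theorems 1 and 2 now give parts 1 and 2. ∎

When $V(2)>0$, the PoC of this class, $\mathcal J_N(\beta)/\mathcal J_N(0)$, is thus infinite in the third regime. The state costs there are uniformly bounded, so the unbounded loss consists entirely of effort.

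## 7. Applications and Illustrations

### 7.1 Driftless Systems

Let $x=x_0+Gy$ for a constant matrix $G$. Let $\ell\ge0$ be convex and $C^2$ with bounded Hessian. Assume that $\ell(x_0)>0$ and that $\ell$ vanishes somewhere in $x_0+\operatorname{range}G$. To make the cost bounded, take
$$\Phi=h\Big(\int_0^T\ell(x)\,dt\Big).$$
Here $h$ is smooth, nondecreasing, and eventually constant, and it equals the identity on $[0,M]$ for some $M>T\ell(x_0)$.

**Corollary 3.** *Condition (H) holds. As $T\to\infty$, the two limits in (15) tend to*
$$\frac{\sqrt{(2-\theta)_+}}2\qquad\text{and}\qquad\frac{\sqrt2}2 .$$

*Proof.* Nonnegativity and the Hessian bound give $|\nabla\ell|^2\le C\ell$. So the derivative of $\int\ell\,dt$ is bounded wherever $h$ is not locally constant, and $\Phi$ has a bounded Lipschitz derivative.

Write $L(v)=\int_0^T\ell(x_0+GIv)\,dt$. A critical point satisfies $v=-h'(L(v))\nabla L(v)$. By convexity,
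$$L(0)\ge L(v)-\langle\nabla L(v),v\rangle\ge L(v).$$
Thus $h'(L(v))=1$, and $v$ is the unique minimizer of $L+\frac12\|\cdot\|^2$. This proves (H). Since $M>L(0)$, the cap does not affect $V_0(\gamma)$ for $\gamma\ge0$.

Let $c(T)$ be the value of $V_0(1)$ at horizon $T$. It increases to a limit $c_\infty\in(0,\infty)$, because a zero of $\ell$ is reachable. Rescaling time gives
$$V_0(\gamma)=\gamma^{-1/2}c(\sqrt\gamma\,T)\to c_\infty\gamma^{-1/2}\qquad(\gamma>0).$$
For every $s>0$ we have $L(v^*)+\frac s2\|v^*\|^2\ge V_0(1/s)$, with equality at $s=1$. Any limit of these affine functions of $s$ is therefore the tangent to $c_\infty\sqrt s$ at $s=1$. Hence $L(v^*)\to c_\infty/2$, and $L(v^*)/V_0(\gamma)\to\sqrt\gamma/2$.

For $\theta\ge2$, we have $V_0(2-\theta)\ge T\ell(x_0)\to\infty$, so the first limit in (15) tends to $0$. ∎

### 7.2 Multiuser Flow Control

Add noise of fixed intensity $\sigma_0$ to the flow-control game of [2]. The queue obeys $dx=\sum_iu_i\,dt+\sigma_0\,dW$, and user $i$ pays $\int(x^2+u_i^2)\,dt$. Use the natural horizon $T/\sqrt N$ and cap the queue cost as above. Allow a path-dependent payment between two halves of the population, of at most $z/\sqrt N$ per user.

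Multiply time by $\sqrt N$, controls by $1/\sqrt N$, and costs by $\sqrt N/2$. The result is our model with $\ell=x^2/2$ and $\sigma^2=\sigma_0^2/\sqrt N$. The bound on payments becomes the bound on $\Pi$ in Theorem 2, with
$$\theta=\Big(\frac z{\pi\sigma_0^2}\Big)^2 .$$
Letting $N\to\infty$ and then $T\to\infty$, the smallest PoI over such payments tends to
$$\frac12\sqrt{\Big(2-\frac{z^2}{\pi^2\sigma_0^4}\Big)_+}.$$
At $z=0$ this is the constant $\sqrt2/2$ of [2], where the feedback cost per user is asymptotically $x_0^2/\sqrt{2N}$. The limit first reaches zero when payments may be as large as the fraction $2\pi\sigma_0^2/x_0^2$ of that cost.

## 8. Conclusion

For games with a shared noisy input, quadratic effort, and bounded state costs, the single function (2) governs the worst-case prices of anarchy, information, and cooperation in the regimes treated above. The upper bound holds for every closed-loop equilibrium, and a matching construction exists for every dynamics and mean cost.

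The construction uses an even number of players and path-dependent transfers, and we have not shown that its equilibrium is unique. It remains open whether costs depending only on the original terminal state can be equally bad, and what replaces (2) when the players act through different inputs.
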